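# Rejection with Random Hats for Sampling from Products of T-Concave Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exact generation from a known distribution multiplied by $N$ unknown univariate factors, each applied to a known statistic with values in $[-1,1]$. The factors are $T_c$-concave and their logarithms have a known Lipschitz constant $\Lambda$. Only evaluations of single factors are counted. For fixed $c\le0$ and $\Lambda\ge1$, the optimal worst-case expected number of evaluations has the exact order $N^{5/4}(\log N)^{-1/4}$. It is attained by rejection from a random hat that may fail to dominate. A guaranteed hat needs order $N^{3/2}(\log N)^{-1/2}$ evaluations to reach even a polynomial rejection constant. For $c<0$ both lower bounds already hold for the uniform distribution on a square with linear statistics. If the factors and the known distribution on $\mathbb R^d$ are log-concave and the statistics are affine, an exact variate costs $O(d^{1/4}\log^4(dN\Lambda))$ expected evaluations per factor, without smoothness, strong concavity or a starting point.

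**AMS Subject Classification:** 65C10, 68Q25.

**Key Words and Phrases:** Rejection method, T-concavity, log-concave distributions, universal method, lower bounds

## 1. Introduction

A universal generator should produce exact variates from few evaluations of a density about which little is known. Hörmann [10] achieved this for univariate $T_c$-concave densities with $c>-1$ and known mode. Here $T_0=\log$, $T_c(y)=-y^c$ for $c<0$, and $f$ is $T_c$-concave if $T_c(f)$ is concave. Three points of contact give a uniformly bounded rejection constant.

The densities for which no specialized generator exists are often products of many simple factors, as in Bayesian regression. For $c<0$ the class is not closed under multiplication: two Cauchy densities can have a bimodal product. Multiplying the hats of the factors is valid, but can make the rejection constant exponentially large. We therefore ask what a universal generator for products must cost.

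Let $\mu$ be a known probability measure on a space $\Theta$, and let $t_1,\dots,t_N:\Theta\to[-1,1]$ be known measurable functions, $N\ge3$. The target is

$$\pi(d\theta)\ \propto\ \prod_{i=1}^N f_i(t_i(\theta))\,\mu(d\theta).\tag{1}$$

For known $c\le0$ and $\Lambda\ge1$, we call the factors $f_i:[-1,1]\to(0,\infty)$ *admissible* if

a) each $f_i$ is $T_c$-concave;

b) each $\log f_i$ is $\Lambda$-Lipschitz.

Modes and normalizing constants are not given. An *evaluation* returns one value $f_i(u)$. As in [3], [17] and [22], all other work is free, including integration and generation for fully known distributions. The *cost* of a generator is its largest expected number of evaluations over admissible factors. Table 1 collects our results.

**Table 1** ($c$ and $\Lambda$ are fixed in the first three rows)

| Problem | Order of the cost | Theorem |
|---|---|---|
| Exact variate, worst $\mu$ and $t_i$ | exactly $N^{5/4}(\log N)^{-1/4}$ | 2, 4 |
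| Exact variate from $f_1(u)\cdots f_N(u)$ on an interval, $c<0$ | $N^{5/4}$ up to logarithms | 2, 4 |
| Guaranteed hat with rejection constant $N^{O(1)}$, worst $\mu$ and $t_i$ | at least $N^{3/2}(\log N)^{-1/2}$ | 5 |
| Exact variate, $c=0$, $\mu$ log-concave on $\mathbb R^d$, $t_i$ affine | at most $Nd^{1/4}\log^4(dN\Lambda)$ | 3 |

The closest earlier methods extend adaptive rejection [7] and transformed density rejection by bounding the parts of a density separately ([6], [9], [14], [15]). They rely on guaranteed bounds. The third row shows that a guaranteed hat obtained from evaluations alone is polynomially more expensive than an exact variate.

For general log-concave densities, the samplers in [12] use roughly $d^2$ evaluations of the whole density, even from a warm start in isotropic position. For smooth, well-conditioned densities, $d^{o(1)}$ gradient evaluations suffice at fixed accuracy ([17], [22]), and roughly $d^{1/5}$ at high accuracy [2]. These samplers are approximate and do not need the form (1). Theorem 3 uses that form, is exact, and involves no condition number. It covers, for example, logistic and quantile regression with an arbitrary design and a log-concave prior of bounded support. For *minimizing* such sums, a nearly linear number of calls to the summands is known to suffice [5].

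Section 2 introduces rejection with a random hat, and Section 3 constructs the optimal hat for general $\mu$. Section 4 gives the algorithm for log-concave products. Section 5 contains the lower bounds. Throughout, $C$ denotes an absolute constant whose value may change.

## 2. Rejection with a random hat

If each of $N$ logarithms is approximated with error $\gamma$, a guaranteed bound must allow for a total error $N\gamma$. Independent errors with mean zero add up to only about $\sqrt N\gamma$ at each fixed point. A hat that allows for this smaller error may fail somewhere, but we shall see that the failure can be repaired cheaply.

We make two preparations. The first reduces the problem to convex functions. For $c<0$ the function $\phi=f_i^c$ is convex and $|\phi'/\phi|\le|c|\Lambda$. Hence $(\phi'/\phi)'\ge-c^2\Lambda^2$ in the sense of distributions, and

$$v_i(u)=-\log f_i(u)+|c|\Lambda^2u^2/2$$

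is convex, with Lipschitz constant $\Lambda_c=\Lambda+|c|\Lambda^2$. This is also true for $c=0$. We absorb the known factor $\exp(|c|\Lambda^2\sum t_i^2/2)$ into $\mu$. In the algorithms we may thus assume that $f_i=e^{-v_i}$ with $v_i$ convex and $\Lambda$-Lipschitz.

The second preparation makes the input finite. Replace each $v_i$ by its linear interpolant $\tilde v_i$ on a grid of $\lceil2N\Lambda\rceil$ equal cells, so that $0\le\tilde v_i-v_i\le1/N$. An exact variate $\theta$ for the interpolants becomes an exact variate for the original factors if we accept it with probability

$$\exp\Big(\sum_i(\tilde v_i-v_i)(t_i(\theta))-1\Big)\in[1/e,1].$$

This takes at most $e$ expected repetitions, each with $O(N)$ further evaluations.

Until the end of Section 4 we write $v_i$ for the interpolants, and put

$$V(\theta)=\sum_i v_i(t_i(\theta)),\qquad \pi\propto e^{-V}\mu .$$

The $v_i$ are still convex and $\Lambda$-Lipschitz. A value or a one-sided derivative of $v_i$ costs at most two evaluations. The whole input is determined by a table of at most $4N^2\Lambda$ values, which we shall rarely read.

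The following algorithm needs a randomized set-up that returns a bounded function $\hat V$ on $\Theta$, and a constant $L\ge1$.

**Algorithm RH:**

0: Set $\eta\leftarrow1/(N\Lambda)$. With probability $\eta/(1+\eta)$ go to 3.

1: (Set-up) Construct $\hat V$.

2: Generate $\theta$ from the distribution proportional to $e^{-\hat V}\mu$, and a uniform random number $U$.

2.1: If $ULe^{-\hat V(\theta)}\le e^{-V(\theta)}$ return $\theta$, else go to 2.

3: (Complement) Read the whole table. Compute $\pi$ and the distribution $\rho$ of the output of steps 1 to 2.1, averaged over the set-up. Return a variate from $((1+\eta)\pi-\rho)/\eta$.

Rejection from a function that need not dominate is used within a Markov chain in [21]. Step 3 is an instance of the composition method [4]. The use of a rare exhaustive computation to make an approximate sampler exact is taken from [8].

**Theorem 1:** Put $\xi=\hat V-V$. Suppose that the set-up needs at most $Q$ expected evaluations and that, for some $r\ge2$,

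$$\mathbb E\,E_\pi e^{r\xi}\le M,\qquad \mathbb E\,E_\pi e^{-r\xi}\le M,\qquad L^r\ge N\Lambda M,$$

where $\mathbb E$ refers to the set-up. Then Algorithm RH is well defined, returns a variate with distribution $\pi$, and needs $O(Q+NL^2)$ expected evaluations.

**Proof:** Given $\hat V$, the output of step 2.1 has density $\min(1,Le^{-\xi})/a$ with respect to $\pi$, where $a=E_\pi\min(1,Le^{-\xi})$. By Jensen's inequality, for every $p\ge1$,

$$1/a\le E_\pi\max(1,e^\xi/L)\le1+L^{-p}E_\pi e^{p\xi}.\tag{2}$$

Taking $p=r$ and averaging gives $\rho\le(1+ML^{-r})\pi\le(1+\eta)\pi$. So step 3 samples from a probability distribution, and the mixture of the two branches is $\pi$. Step 3 contributes at most $4N^2\Lambda\eta=4N$ expected evaluations.

Given $\hat V$, the expected number of iterations of step 2 is $LE_\pi e^{-\xi}/a$. By (2) with $p=1$ and the inequalities of Cauchy–Schwarz and Jensen, its mean is at most $LM^{1/r}+M^{2/r}\le2L^2$. Each iteration costs at most $2N$ evaluations. □

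Our set-ups have the form $\hat V=\sum\hat v_i\circ t_i$, with independent unbiased approximations $\hat v_i$. To bound $M$ we use the following consequence of the convexity of the exponential function:

$$\mathbb E\zeta=0,\quad|\zeta|\le a\quad\Longrightarrow\quad \mathbb Ee^\zeta\le\cosh a\le e^{\min(a^2,a)}.\tag{3}$$

## 3. The choice of the random hat

Let $v$ be one of the $v_i$. Its second derivative $v''$ is a measure on the interior grid points, with mass at most $2\Lambda$. For $I=[a,b]$ put

$$G(I)=(b-a)\,v''((a,b)).$$

This number costs $O(1)$ evaluations and bounds the distance between $v$ and its chord on $I$. We combine bisection, as in the sandwich algorithm [20], with the randomized telescoping sums of [16] and [19].

**Lemma 1:** For every $\gamma>0$, one can construct with $O(1+\sqrt{\Lambda/\gamma})$ expected evaluations a random function $\hat v$ such that $\mathbb E\hat v(u)=v(u)$ and $|\hat v(u)-v(u)|\le\gamma$ for all $u$.

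**Proof:** Starting from $[-1,1]$, bisect every interval with $G(I)>\delta$. At depth $j$, at most $\min(2^j,2^{2-j}\Lambda/\delta)$ intervals are bisected. Summing over $j$, we obtain from $O(1+\sqrt{\Lambda/\delta})$ evaluations an interpolant that exceeds $v$ by an amount in $[0,\delta]$.

Let $A_j$ be this interpolant for $\delta_j=4^{-j}\gamma/3$. Choose $J=j$ with probability $p_j=2\cdot3^{-j-1}$, $j\ge0$, and put

$$\hat v=A_0+(A_{J+1}-A_J)/p_J .$$

The expectation telescopes to $v$. Since $|A_{j+1}-A_j|\le\delta_j$, the error is at most $\delta_0+\delta_J/p_J\le\gamma$. The cost bound follows from $\sum2^jp_j<\infty$. □

**Theorem 2:** For every $\mu$, all statistics $t_i$ with values in $[-1,1]$, and all admissible factors, an exact variate from (1) can be generated with at most

$$C\sqrt{\Lambda_c}\;N^{5/4}\,(\log(N\Lambda_c))^{-1/4}$$

expected evaluations, where $\Lambda_c=\Lambda+|c|\Lambda^2$.

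**Proof:** Make the preparations of Section 2 and write $\Lambda$ for $\Lambda_c$. Apply Lemma 1 independently to all factors, with

$$\gamma=\tfrac1{20}\sqrt{\log(N\Lambda)/N}.$$

By (3), $\mathbb Ee^{\pm20\xi(\theta)}\le e^{400N\gamma^2}=N\Lambda$ for every $\theta$. Theorem 1 therefore applies with $r=20$, $M=N\Lambda$ and $L=(N\Lambda)^{1/10}$. The cost is $O(N\sqrt{\Lambda/\gamma}+N(N\Lambda)^{1/5})$, and the second term is at most a constant multiple of the first. □

**Remark:** The set-up does not depend on $\mu$ or on the $t_i$. The logarithmic gain arises because we can afford a small power of $N$ as rejection constant, so the variance of $\xi(\theta)$ may be of order $\log N$.

## 4. A universal algorithm for log-concave products

Now let $c=0$, let $\mu$ have a log-concave density on $\mathbb R^d$, and let the $t_i$ be affine with $|t_i|\le1$ on the support of $\mu$. Factors with constant $t_i$ play no role, so we assume that there are none. The distribution of $t_i$ under $\pi$ may be concentrated on a tiny interval whose position is unknown. We use approximations that are accurate near a chosen centre and coarser away from it, and we improve the centres iteratively. This is in the spirit of iterative refinement in convex optimization [1].

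For a centre $m\in[-1,1]$ put

$$w(u)=\frac1N+v(m)+v(u)-2v\Big(\frac{m+u}2\Big).$$

For $u\ge m$ we have

$$w(u)=\frac1N+\int_{(m,u)}\min(s-m,\,u-s)\,v''(ds),\tag{4}$$

and symmetrically for $u\le m$. Thus $w$ is nondecreasing as $u$ moves away from $m$, and $1/N\le w\le1+2\Lambda$.

**Lemma 2:** For $0<\gamma\le1$, one can construct with $O(\gamma^{-1/2}\log^3(N\Lambda/\gamma))$ evaluations a random *convex* function $\hat v$ such that $\mathbb E\hat v(u)=v(u)$ and $|\hat v(u)-v(u)|\le\gamma w(u)$ for all $u$.

**Proof:** We describe the construction on $[m,1]$; the other side is symmetric. Bisect every interval $I=[a,b]$ with $G(I)>\gamma w(a)$. As $G(I)\le2\Lambda(b-a)$, the depth is $O(\log(N\Lambda/\gamma))$.

Let $I_1,\dots,I_n$ be the intervals bisected at one depth, with common length $\lambda$ and left endpoints $a_1<\dots<a_n$. Put $p=\lceil\sqrt{2/\gamma}\rceil$. If $p<j\le n-2p$, each of $I_j,\dots,I_{j+p-1}$ has distance at least $p\lambda$ from both $m$ and $a_{j+2p}$. By (4),

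$$w(a_{j+2p})\ge p\sum_{l=j}^{j+p-1}G(I_l)\ge p^2\gamma\,w(a_j)\ge2w(a_j).$$

Hence $n=O(p\log(N\Lambda))$, and the final partition has $O(\gamma^{-1/2}\log^2(N\Lambda/\gamma))$ cells.

In each cell $[a,b]$ we randomize the restriction $\kappa$ of $v''$ to $(a,b)$. We use the two-point decomposition familiar from the Skorokhod embedding [11]. If $\kappa$ has at most one atom, leave it unchanged. Otherwise let $z$ be its barycentre, let $k$ be its mass outside $\{z\}$, and put

$$h=\int(s-z)_+\,\kappa(ds)=\int(z-s)_+\,\kappa(ds).$$

Draw $(x,y)$ from the probability measure $(y-x)\kappa(dx)\kappa(dy)/(kh)$ on $\{x<z<y\}$. Set

$$\hat\kappa=\kappa(\{z\})\delta_z+k\,\frac{(y-z)\delta_x+(z-x)\delta_y}{y-x}.$$

Then $\hat\kappa$ has the same mass and barycentre as $\kappa$, and direct integration gives $\mathbb E\hat\kappa=\kappa$.

On the cell define

$$\hat v(u)=v(a)+(u-a)v'(a+)+\int(u-s)_+\,\hat\kappa(ds).$$

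This function is unbiased and differs from $v$ by at most $G([a,b])\le\gamma w(u)$. Its values and inward derivatives at both ends are those of $v$. So the pieces join to a convex function.

Since $y-x=(y-z)+(z-x)$, the law of $(x,y)$ is a mixture of two product laws. Their weights and distribution functions involve only the mass and first moment of $\kappa$ on intervals, which are given by values and one-sided derivatives of $v$. Inversion by binary search on the grid therefore costs $O(\log(N\Lambda))$ evaluations per cell. □

Call $m_i$ *central* for a distribution $\nu$ if $\nu(t_i\le m_i)\ge1/4$ and $\nu(t_i\ge m_i)\ge1/4$. For example, a median is central. Given $\nu$ and $r\ge1$, let $\mathrm{Hat}(\nu,r)$ be the following operation: choose central points $m_i$, apply Lemma 2 independently to all factors with $\gamma=1/(32r\sqrt d)$, and return $\hat V=\sum\hat v_i\circ t_i$.

**Algorithm URH:** Run Algorithm RH with $L=e$ and the following set-up.

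1.0: Set $\nu\leftarrow\mu$.

1.1: Repeat $\lceil\log_3(2N\Lambda)\rceil$ times: set $\hat V\leftarrow\mathrm{Hat}(\nu,4)$, and replace $\nu$ by the distribution proportional to $e^{-\hat V}\mu$.

1.2: Set $r\leftarrow\lceil\log(8N^2\Lambda)\rceil$ and $\hat V\leftarrow\mathrm{Hat}(\nu,r)$.

The next lemma shows that the quality of the new hat depends only weakly on that of $\nu$, however poor $\nu$ is.

**Lemma 3:** Let $D=\log E_\pi(d\nu/d\pi)^2<\infty$, $\hat V=\mathrm{Hat}(\nu,r)$ and $\xi=\hat V-V$. Then

$$\mathbb E\,E_\pi e^{\pm r\xi}\le3\sqrt N\,e^{D/3}.$$

**Proof:** Write $w_i$ for the weight of factor $i$ at $t_i(\theta)$. We bound first the sum and then the maximum of the $w_i$. All log-concave densities are taken upper semicontinuous.

*The sum.* Let $\theta^*$ be a mode of $\pi$. Write the density of $\pi$ as a multiple of $e^{-\Phi}$, with $\Phi$ convex and $\Phi(\theta^*)=0$. Since $\Phi(\theta^*+y)/2\ge\Phi(\theta^*+y/2)$, a change of variables gives

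$$E_\pi e^{\Phi/2}\le2^d.\tag{5}$$

Extend the $v_i$ to finite convex functions on $\mathbb R$, and put $u_i=t_i(\theta^*)$. By the subdifferential sum rule there are subgradients $g_i$ of $v_i$ at $u_i$ such that $-\sum g_i\nabla t_i$ is a subgradient at $\theta^*$ of the negative log-density of $\mu$. The convex functions

$$B_i(u)=v_i(u)-v_i(u_i)-g_i(u-u_i)$$

are nonnegative, and $B:=\sum B_i\circ t_i\le\Phi$. The second difference in $w_i$ is unchanged if $v_i$ is replaced by $B_i$. Hence $w_i\le1/N+B_i(m_i)+B_i(t_i)$.

By convexity, $B_i\ge B_i(m_i)$ on at least one of the two half-lines starting at $m_i$. So $B_i(m_i)\le4E_\nu B_i(t_i)$. The inequalities of Jensen and Cauchy–Schwarz, with (5), give

$$E_\nu B\le4\log E_\nu e^{B/4}\le2D+2d\log2 .$$

With $X=(B-2d)_+$ we conclude that

$$\sum_iw_i\le9d+8D+X,\qquad E_\pi e^{X/2}\le1+(2/e)^d\le2.\tag{6}$$

*The maximum.* Let $p_i$ be the density of $t_i$ under $\pi$, and put $\psi_i=\log(\max p_i/p_i)\ge0$. Marginals of log-concave functions are log-concave [18]. Applying this with the $i$th factor omitted shows that $\psi_i-v_i$ is convex. Therefore

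$$w_i\le1/N+\psi_i(m_i)+\psi_i(t_i).$$

The one-dimensional case of (5) gives $E_\pi e^{\psi_i(t_i)/2}\le2$.

Let $u_0$ be a mode of $p_i$, and suppose by symmetry that $m_i\ge u_0$. Log-concavity gives $p_i(m_i+s)p_i(u_0)\le p_i(m_i)p_i(u_0+s)$ for $s\ge0$. Integration yields $\pi(t_i\ge m_i)\le e^{-\psi_i(m_i)}$. On the other hand, Cauchy–Schwarz gives

$$1/16\le\nu(t_i\ge m_i)^2\le e^D\pi(t_i\ge m_i).$$

Thus $\psi_i(m_i)\le D+3$. With $Y=\max_i\psi_i(t_i)$ we obtain

$$\max_iw_i\le4+D+Y,\qquad E_\pi e^{Y/2}\le2N.\tag{7}$$

*Combination.* Put $\tau=r\gamma=1/(32\sqrt d)$. By (3), (6) and (7), for $\pi$-almost every $\theta$,

$$\begin{aligned}\log\mathbb Ee^{\pm r\xi(\theta)}&\le\Big(\sum_iw_i\Big)\min\big(\tau^2\max_iw_i,\ \tau\big)\\&\le9d\tau^2(4+D+Y)+\tau(8D+X)\\&\le\frac18+\frac D3+\frac{X+Y}4 .\end{aligned}$$

Finally $E_\pi e^{(X+Y)/4}\le2\sqrt N$ by Cauchy–Schwarz, and $2e^{1/8}<3$. □

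**Theorem 3:** Let $\mu$ have a log-concave density on $\mathbb R^d$, and let the $t_i$ be affine with $|t_i|\le1$ on its support. Let the factors be log-concave with $\Lambda$-Lipschitz logarithms. Then Algorithm URH, with the preparations of Section 2, generates an exact variate from (1) using at most

$$C\,N\,d^{1/4}\log^4(dN\Lambda)$$

expected evaluations.

**Proof:** Let $D_j$ be the value of $D$ after $j$ rounds of step 1.1, and put $a_j=\log\mathbb Ee^{D_j}$. The oscillation of $V$ on the support of $\mu$ is at most $2N\Lambda$, so $a_0\le2N\Lambda$.

A round produces a distribution proportional to $e^{-\xi}\pi$. Hence

$$e^{D_{j+1}}=\frac{E_\pi e^{-2\xi}}{(E_\pi e^{-\xi})^2}\le E_\pi e^{-2\xi}\,E_\pi e^{2\xi}\le\big(E_\pi e^{-4\xi}\,E_\pi e^{4\xi}\big)^{1/2}.$$

By Cauchy–Schwarz and Lemma 3 with $r=4$, the conditional expectation of the right side, given the earlier rounds, is at most $3\sqrt Ne^{D_j/3}$. Jensen's inequality now gives

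$$a_{j+1}\le\log(3\sqrt N)+a_j/3 .$$

At the end of step 1.1 we therefore have $a_j\le1+\frac32\log(3\sqrt N)$. Applying Lemma 3 to step 1.2 and averaging over all previous rounds, we get

$$\mathbb E\,E_\pi e^{\pm r\xi}\le e^{1/3}(3\sqrt N)^{3/2}\le8N.$$

So Theorem 1 applies with $M=8N$ and $L=e$.

Put $\ell=\log(dN\Lambda)$. By Lemma 2, each of the $O(\ell)$ rounds of step 1.1 costs $O(Nd^{1/4}\ell^3)$ evaluations. Step 1.2 costs $O(Nd^{1/4}\ell^{7/2})$. □

**Remark:** In fixed dimension the bound is optimal up to logarithms. Indeed, let every $t_i$ be the first coordinate of a uniform point in $[-1,1]^d$. Changing one of $N$ constant factors to $e^u$ changes the target by a fixed amount in total variation. So each factor must be inspected with probability bounded away from zero.

**Remark:** All hats in Algorithm URH are log-concave. Outside the rare step 3, the only multivariate operation needed is to sample from known log-concave densities or to find their marginal quantiles. Approximate polynomial-time methods for this are available [13]. Omitting step 3 changes the output of Algorithm RH by at most $\eta$ in total variation.

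## 5. Lower bounds

The hard instances have the form of a straight-line regression. We may assume that $N=2n$, by making one factor constant if necessary. Let

$$\Theta=[-\tfrac12,\tfrac12]^2,\qquad t_i(\theta)=\theta_1+z_i\theta_2,\qquad z_{2l-1}=z_{2l}=l/n .$$

For $c<0$ let $\mu$ be uniform, and put $h_i(u)=(-1)^iu/2$. For $c=0$ let $\mu$ have density proportional to $\exp(\sum t_i^2/4)$, and put $h_i(u)=-u^2/4$. We call this the *planar model*.

Fix a smooth function $\omega\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\omega(u-j)^2=1$. For an integer $q\ge1$, a number $\varepsilon>0$ and coefficients $|s_{ij}|\le1$, put

$$\log f_i(u)=h_i(u)+\varepsilon\sum_{j=-q}^qs_{ij}\,\omega(qu-j).\tag{8}$$

A smooth positive $f$ is $T_c$-concave exactly when $(\log f)''\le|c|((\log f)')^2$. The first two derivatives of the perturbation in (8) are $O(\varepsilon q^2)$. So there is $b=b(c)>0$ such that all these factors are admissible with $\Lambda=1$ whenever $\varepsilon q^2\le b$.

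Write $\omega_{ij}(\theta)=\omega(qt_i(\theta)-j)$. The terms $h_i$ cancel, either in pairs or against $\mu$. The target $\pi_s$ thus has Lebesgue density proportional to $e^{S}$, where

$$S(\theta)=\varepsilon\sum_{i,j}s_{ij}\,\omega_{ij}(\theta),\qquad\sum_{i,j}\omega_{ij}(\theta)^2=N .$$

The function $\omega_{ij}$ vanishes outside the strip $R_{ij}=\{\theta\in\Theta:|qt_i(\theta)-j|<1\}$, which has area at most $2/q$. An evaluation depends on at most two coefficients. This remains true if it also returns derivatives.

**Theorem 4:** Fix $c\le0$. There is $b'>0$ such that the following holds for all large $N$. Consider any generator whose output is within total variation distance $1/2$ of the target for all admissible factors with $\Lambda=1$.

(i) In the planar model its cost is at least $b'N^{5/4}(\log N)^{-1/4}$.

(ii) If $c<0$, $\mu$ is uniform on $[-\frac12,\frac12]$ and $t_i(\theta)=\theta$ for all $i$, its cost is at least $b'N^{5/4}(\log N)^{-9/4}$.

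**Proof:** We hide a peak of the target in slightly biased signs. A second moment estimate for stopped likelihood ratios then shows that the peak cannot be found cheaply. Take

$$\varepsilon^2=\frac{24\log N}N,\qquad q=\lfloor\sqrt{b/\varepsilon}\rfloor,$$

so that $q$ has order $(N/\log N)^{1/4}$. Under $P_0$ let the $s_{ij}$ be independent fair signs. For $\theta\in\Theta$, let $P_\theta$ make them independent signs with means $\tanh(\varepsilon\omega_{ij}(\theta))$. Let $Q$ be the cost of the generator. We first prove (i).

*Overlaps.* Let $K(\theta,\theta')$ be the number of strips that contain both points, and put $y=\theta-\theta'$. The $z\in[0,1]$ with $|y_1+zy_2|<2/q$ form an interval of length at most $16/(q|y|)$. This is clear if $|y_2|\ge|y|/4$. Otherwise $|y_1+zy_2|\ge|y|/2$, so the interval is empty unless $|y|<4/q$, and then the bound is trivial. As $q\le N$, there is an absolute constant $C_1$ with

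$$K(\theta,\theta')\le\frac{C_1N}{q|\theta-\theta'|}.\tag{9}$$

*The peak.* The function $S$ is $N$-Lipschitz for large $N$. Hence $\int_\Theta e^S\ge C^{-1}N^{-2}\max e^S$. For any $\theta$, the density of $\pi_s$ at $\theta'$ is therefore at most $CN^2e^{(S(\theta')-S(\theta))/2}$.

Suppose that $|\theta-\theta'|\ge2C_1/q$. By (9), $\sum\omega_{ij}(\theta)\omega_{ij}(\theta')\le N/2$. Using $x^2/2-x^4\le\log\cosh x\le x^2/2$, we get

$$E_\theta\,e^{(S(\theta')-S(\theta))/2}=\prod_{i,j}\frac{\cosh\big(\varepsilon(\omega_{ij}(\theta)+\omega_{ij}(\theta'))/2\big)}{\cosh(\varepsilon\omega_{ij}(\theta))}\le e^{-N\varepsilon^2/8+N\varepsilon^4}\le\frac C{N^3}.$$

So, under $P_\theta$, the expected target mass outside the disc of radius $2C_1/q$ about $\theta$ is $O(1/N)$. The output of the generator lies in that disc with probability at least $1/3$, uniformly in $\theta$.

Let the generator read, one at a time and without repetition, the signs on which its evaluations depend. At the end, let it also read the $O(N)$ signs whose strips come within $2C_1/q$ of its output. Let $\mathcal A$ be the set of pairs $(i,j)$ read, and let $H(\theta)$ count those with $\theta\in R_{ij}$. Every point lies in at least $N$ strips. Thus, with $k=\lfloor N/240\rfloor$,

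$$P_\theta(H(\theta)\ge k)\ge1/3\quad\text{for all }\theta,\qquad E_0|\mathcal A|\le2Q+CN.\tag{10}$$

*Change of measure.* Let $Z_\theta$ be the product of $1+s_{ij}\tanh(\varepsilon\omega_{ij}(\theta))$ over the first $k$ pairs read that satisfy $\theta\in R_{ij}$. If there are fewer than $k$ such pairs, take all of them. This is the likelihood ratio of the observations, stopped at the $k$th such pair. Consequently

$$P_\theta(H(\theta)\ge k)=E_0\big[Z_\theta1_{\{H(\theta)\ge k\}}\big]\le E_0[Z_\theta H(\theta)]/k .$$

Integrate over $\theta$, and use (10) and Cauchy–Schwarz:

$$\frac k3\le E_0\sum_{(i,j)\in\mathcal A}\int_{R_{ij}}Z_\theta\,d\theta\le\big(E_0|\mathcal A|\big)^{1/2}\Big(\iint K(\theta,\theta')\,E_0[Z_\theta Z_{\theta'}]\,d\theta\,d\theta'\Big)^{1/2}.\tag{11}$$

Whether the next sign enters $Z_\theta$ or $Z_{\theta'}$ is determined before it is read. Under $P_0$ it multiplies $Z_\theta Z_{\theta'}$ by a factor of conditional mean at most $e^{\varepsilon^2}$ if it enters both, and of conditional mean one otherwise. At most $\min(k,K(\theta,\theta'))$ signs enter both. Discounting each of them by $e^{-\varepsilon^2}$ gives a supermartingale, so

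$$E_0[Z_\theta Z_{\theta'}]\le\exp\big(\varepsilon^2\min(k,K(\theta,\theta'))\big).\tag{12}$$

For $|\theta-\theta'|\ge q^{-1/2}$ and large $N$, this is at most $e$ by (9). For the other pairs it is at most $N^{1/10}\le q^{1/2}$. The integral of $1/|y|$ over a disc of radius $\delta$ about the origin is $O(\delta)$. By (9), the double integral in (11) is therefore at most $CN/q$.

It follows that $2Q+CN\ge k^2q/(CN)$. The right side has order $Nq$, which proves (i).

For (ii) use the same factors with all $z_i=0$, and take $k=\lfloor\varepsilon^{-2}\rfloor$. Now $K\le2N$, and $K=0$ when $|\theta-\theta'|\ge2/q$. The proofs of (10), (11) and (12) go through with the radius $2/q$. The right side of (12) is at most $e$, so the double integral is again at most $CN/q$. This time $k^2q/N$ has order $N^{5/4}(\log N)^{-9/4}$. □

The same family shows what a guarantee of domination costs. Call a function a *guaranteed hat* if it dominates $\prod f_i\circ t_i$, $\mu$-almost everywhere, for every choice of admissible factors consistent with the evaluations made. Its rejection constant is its integral with respect to $\mu$, divided by that of the true product.

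**Theorem 5:** Consider the planar model with $\Lambda=1$ and true factors $f_i=e^{h_i}$. Every guaranteed hat obtained from at most $Q$ evaluations, $Q\ge N$, has rejection constant at least $\exp(bN^3/(162Q^2))$. In particular, a rejection constant polynomial in $N$ needs at least order $N^{3/2}(\log N)^{-1/2}$ evaluations.

**Proof:** Put $q=\lceil8Q/N\rceil\le9Q/N$ and $\varepsilon=b/q^2$. In (8), set $s_{ij}=0$ for the at most $2Q$ coefficients that affect an evaluation, and $s_{ij}=1$ for all others. These factors are admissible and agree with all the answers. So the rejection constant is at least $\int_\Theta e^S\ge\exp\int_\Theta S$. Since $\sum_j\omega_{ij}\ge\sum_j\omega_{ij}^2=1$ and $\int\omega_{ij}\le2/q$,

$$\int_\Theta S\ge\varepsilon(N-4Q/q)\ge\varepsilon N/2\ge\frac{bN^3}{162\,Q^2}.\qquad\square$$

The evaluation points in Theorem 5 may be chosen adaptively. So the bound applies at every stage of an adaptive rejection method that uses a guaranteed hat.

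## 6. Conclusions

For fixed $c$ and $\Lambda$, Theorems 2 and 4 determine the worst-case cost of a universal generator for products of admissible factors up to a constant. Exact generation has the same order of cost as generation with error $1/2$, and it is polynomially cheaper than constructing a useful guaranteed hat.

For one univariate density with known mode, passing from log-concave to $T_c$-concave with $c>-1$ changes only a constant. For a product of $N$ factors with affine statistics on an interval or a square, any $c<0$ raises the worst-case exponent of $N$ from $1$ to $5/4$.

Our results count evaluations only. We have made no timing experiments, and we claim no bound on the arithmetic needed in the complement step. We also do not know whether the factor $d^{1/4}$ in Theorem 3 is necessary. It remains open whether polylogarithmically many evaluations per factor suffice for log-concave products in every dimension.
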